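# On the Free Distance and Error Exponents of Time-Invariant Quantum Convolutional Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant quantum convolutional code applies one Clifford seed transformation to every frame. Suppose that a frame has $n$ physical qubits, $k$ logical qubits and $c$ ebits, and put $r=n-k+c$. We prove coding theorems in which the frame is fixed and the number $m$ of memory qubits grows. If $8\le r\le n$, almost every seed has free distance at least $(2m-4\log_2m)/\log_2\bigl(3/(2^{r/n}-1)\bigr)$, a quantum form of Costello's bound. On Pauli and erasure channels, sufficiently large fixed frames give error probability at most $m^{O(1)}2^{-2\rho m}$, where $\rho$ is the Gallager parameter of the rate. For $\rho\le1$, no encoder with $m$ memory qubits has a better exponent in three settings: free entanglement, the dephasing channel, and the erasure channel at high rates. At low rates, degenerate codes do better. They exceed the Costello value at every rational rate up to $0.42$. For each erasure probability in $[1/3,1/2)$, we also find a rate at which they approach the optimal exponent and that exponent is strictly larger than $2\rho$.

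## I. Introduction

Two theorems describe what memory buys in a classical convolutional code. The Yudkin–Viterbi theorem gives the optimal error exponent above the cutoff rate [1], [2], and an expurgated bound holds below that rate [3]. Costello's theorem gives a lower bound on the free distance [4]. Both were proved for time-varying encoders; see also [5]. A time-invariant encoder is harder to analyze because it reuses its randomness. Zigangirov obtained Costello's bound for time-invariant codes with long branches [6], and Zigangirov and Chepyzhov did so for rates $2/n$ with $n\ge4$ [7]. Shulman and Feder studied the error exponents of such codes [8].

Quantum convolutional codes (QCCs) were developed in [9]–[11]. Poulin, Tillich and Ollivier described them by a seed transformation and a state diagram [12], and Wilde, Hsieh and Babar extended this description to entanglement-assisted codes [13]. Lai, Hsieh and Lu proved the MacWilliams identity for their weight adjacency matrices, with error analysis as the intended application [14]. Error exponents for quantum block codes go back to [15]. To our knowledge, neither classical theorem has had a counterpart in terms of the memory of a quantum encoder.

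We prove both counterparts for time-invariant seeds whose frames are not too small. Theorem 6 gives the Costello bound when $8\le r\le n$. Theorem 8 gives the Yudkin–Viterbi and expurgated exponents once the frame exceeds a size that depends on the channel and the rate, but not on $m$. Theorem 9 is a converse for arbitrary encoders, which need be neither Clifford nor time-invariant. Together these determine the reliability function in the three settings of Corollary 10.

The main idea is to cut a path whenever its states become linearly dependent. Up to that moment, a single random seed behaves like a sequence of independent seeds. The dependence is unlikely enough to pay for forgetting the state and starting again.

The classical picture does not persist at low rates. Theorems 11 and 12 show that degenerate seeds improve on both formulas. Theorem 12 also determines the reliability function at a rate where the Yudkin–Viterbi formula fails.

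Sec. II fixes notation, and Sec. III enumerates the paths of a random seed. The free distance is treated in Sec. IV, error exponents in Sec. V, and degenerate codes in Sec. VI. Open cases are listed in Sec. VII.

## II. Seed Transformations and Their Paths

Logarithms are to base two. We identify Pauli operators on $j$ qubits, up to phase, with vectors of $\mathbb F_2^{2j}$, equipped with the symplectic product $\langle\ ,\ \rangle$. The weight $\operatorname{wt}$ counts nonidentity qubits.

An $((n,k,c,m))$ code has $m$ memory qubits. In each frame it receives $k\ge1$ logical qubits, $n-k-c$ ancillas and $c$ ebit halves, and it emits $n\ge2$ qubits. Put
$$\nu=2m,\qquad r=n-k+c .$$
Its *seed* is a symplectic matrix $U$ on $\mathbb F_2^{\nu}\oplus\mathbb F_2^{2n}$. A random seed is uniform on the symplectic group.

Let $\mathcal A\subset\mathbb F_2^{2n}$ consist of the inputs that are arbitrary on the logical qubits, $I$ or $Z$ on the ancillas, and $I$ on the ebit halves. These are the inputs with zero syndrome, and $\dim\mathcal A=2n-r$.

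**Definition 1.** A *path* of length $N\ge1$ is a sequence of steps $\xi_t=(M_t,a_t)$, $0\le t<N$, with $a_t\in\mathcal A$ and
$$\xi_tU=\eta_t=(M_{t+1},v_t).$$
Its weight is $\sum_t\operatorname{wt}(v_t)$. It is an *excursion* if $\xi_0\ne0$ and the states $M_1,\dots,M_{N-1}$ are nonzero. An excursion is *fundamental* if $M_0=M_N=0$.

The *free distance* is the least weight of a fundamental path with nonzero logical input. The free-distance enumerator $W_{\rm free}(y,D)$ is the sum of $y^{\text{weight}}D^{\text{length}}$ over all fundamental paths. If the trivial loop is the only cycle of weight zero, the seed is noncatastrophic.

For $g:\mathbb F_2^{2n}\to[0,\infty)$ and a path $\pi$, write
$$g(\pi)=\prod_t g(v_t),\qquad \omega(g)=2^{-r}\sum_v g(v).$$

A path read backward is governed by $U^{-1}$, with the roles of $a_t$ and $v_t$ exchanged. Since $U^{-1}$ is also uniform, the counts in Lemmas 2 and 5 apply to reversed paths as well.

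## III. Weight Enumeration for a Random Seed

### A. Independent Paths and the Free-Distance Enumerator

Throughout, $\theta=1.03$.

**Lemma 1.** Let $\xi_0,\dots,\xi_{\ell-1}$ be linearly independent, with $\ell\le m$. The probability that $\xi_tU=\eta_t$ for all $t$ is zero unless
$$\langle\eta_t,\eta_i\rangle=\langle\xi_t,\xi_i\rangle\qquad(i<t).\tag{1}$$
It is always at most $\theta\prod_{t<\ell}2^{t-\nu-2n}$.

*Proof.* By Witt's extension theorem, the images are uniform among the independent tuples satisfying (1). Given the first $t$ images, the next must satisfy $t$ independent linear equations and avoid their span. This leaves at least $2^{\nu+2n-t}(1-2^{2t-\nu-2n})$ choices. Finally, $\sum_{t<m}2^{2t-\nu-2n}\le1/48$. ∎

**Definition 2.** A path of length $\ell\le m$ is *independent* if $\xi_0\neq0$ and $M_0,\dots,M_{\ell-1}$ are linearly independent, where $M_0$ is omitted if it is zero. An independent path is a *piece* if $\ell=m$ or if $M_\ell$ lies in the span of the earlier states. An independent fundamental path is *simple*.

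The steps of an independent path are linearly independent.

**Lemma 2.** Fix $M_0$. The expected sum of $g(\pi)$ over independent paths of length $\ell$ is at most $\theta\,\omega(g)^\ell$. For $\ell<m$, the expected sum over pieces of length $\ell$ is at most $\theta\,2^{2\ell-1-\nu}\omega(g)^\ell$.

*Proof.* Fix all labels $a_t,v_t$. Since $M_1,\dots,M_t$ are independent, (1) leaves at most $2^{\nu-t}$ choices for $M_{t+1}$. By Lemma 1, the expected number of independent paths with these labels is at most $\theta4^{-n\ell}$. Now sum over the labels. For a piece with $\ell<m$, the bound $2^{\nu-\ell+1}$ for the last state may be replaced by $2^\ell$. ∎

**Theorem 3.** Suppose $m\ge3$ and $\omega(g)\le1/16$. For at least half of all seeds, the sum of $g(\pi)$ is

1. at most $8\cdot2^{-\nu}$ over fundamental paths;
2. at most $1$ over excursions ending in the zero state;
3. at most $8\cdot2^{\nu}$ over all excursions.

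If $g(0)\ge1$, these seeds are noncatastrophic.

*Proof.* Let $A$ be the sum of $g$ over all pieces, $A_0$ the sum over pieces starting at zero, and $B$ the sum over all independent paths. Lemma 2 gives
$$\mathbb EA_0\le\theta\left(\tfrac16+4^{-m}\right)2^{-\nu}\le\tfrac15\,2^{-\nu},\qquad \mathbb EA\le\tfrac15,\qquad \mathbb EB\le\tfrac1{10}\,2^\nu .$$
By Markov's inequality, with probability at least $1/2$ we have $A\le1/2$, $A_0\le4\cdot2^{-\nu}$ and $B\le2^{\nu+1}$.

An independent path that is not a piece remains independent when extended by one step. Hence every excursion is a concatenation of pieces, followed by at most one further independent path. If the excursion ends at zero, its last part is itself a piece. The three sums are therefore bounded by
$$\frac{A_0}{1-A},\qquad \frac{A}{1-A},\qquad \frac{1+B}{1-A}.$$
If $g(0)\ge1$, a nontrivial cycle of weight zero would contradict the first or third bound. ∎

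**Remark.** Taking $g(v)=y^{\operatorname{wt}(v)}$ gives $W_{\rm free}(y,1)\le8\cdot4^{-m}$ for half of all seeds whenever $(1+3y)^n\le2^{r-4}$.

No seed can extend this range beyond $2^r$. Let $\Lambda(y)$ be the weight adjacency matrix, with $0<y\le1$ and $\omega=2^{-r}(1+3y)^n>1$. The MacWilliams identity of [14] expresses the $(0,0)$ entry of $\Lambda(y)^N$ as $4^{-m}\omega^N$ times the sum of the entries of $\Lambda^\perp\bigl(\frac{1-y}{1+3y}\bigr)^N$. That sum is at least one. The generating series of these $(0,0)$ entries is $(1-D-W_{\rm free}(y,D))^{-1}$, and it diverges at $D=1/\omega$. Thus $W_{\rm free}(y,1)\ge1-1/\omega$.

### B. Short Fundamental Paths

Theorem 3 loses four syndrome bits per frame. To obtain sharp constants, we examine short paths more closely. After padding with zero steps, paths from zero to zero can be added and shifted. They can therefore be multiplied by polynomials in the delay $D$.

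Let $\pi$ be fundamental of length $N<m$. Let its first piece have length $\ell$, and put $K=\operatorname{span}(\xi_0,\dots,\xi_{\ell-1})$. The only nonzero vector of $K$ with zero state is $\xi_0$. We say that $\pi$ has *type I* if all its steps lie in $K$, and *type II* otherwise.

**Lemma 4.** If $\pi$ has type I, then $\pi=b(D)\pi'$, where $\pi'$ is simple of length $\ell$, $b(0)=1$ and $\deg b=N-\ell$. The reversal of $\pi$ has type I with the same $\ell$.

*Proof.* Write $M_\ell=\sum_{i=1}^{\ell-1}c_iM_{\ell-i}$. Multiply $\pi$ by $1+\sum_i c_iD^i$ and keep the first $\ell$ steps. The resulting path $\pi'$ ends at zero. Its states and steps are unitriangular transforms of those of $\pi$. Thus $\pi'$ is simple, and its steps form a basis of $K$ beginning with $\xi_0$.

Any nonzero path from zero with all steps in $K$ has $\xi_0$ as its first nonzero step. Subtracting shifts of $\pi'$ in succession gives $\pi=b(D)\pi'$ for a power series with $b(0)=1$. Apply the linear functional that extracts the coefficient of the last step of $\pi'$. This shows that $D^{\ell-1}b(D)$ is a polynomial. Comparing lengths gives $\deg b=N-\ell$.

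The reversal of $\pi$ is the reversal of $\pi'$ multiplied by the reciprocal of $b$. That polynomial has constant term one, which proves the last assertion. ∎

A path of type II begins with three segments:

1. its first piece;
2. some number $\tau\ge0$ of steps in $K$, which we call *old*;
3. a run that starts with a step outside $K$ and stops at the first step whose output state lies in the span of all earlier states.

We call this initial part an *opening*, and we call the steps of its first and third segments *new*. The new steps are linearly independent.

**Lemma 5.**

(a) Fix $\ell\le m$, a polynomial $b$ with $b(0)=1$, and nonnegative functions $g_0,\dots,g_{\ell-1}$. Let $v_t$ denote the outputs of $b(D)\pi'$. Summing over simple paths of length $\ell$,
$$\mathbb E\sum_{\pi'}\prod_{t<\ell}g_t(v_t)\le3\ell\,2^{-\nu}\prod_{t<\ell}\omega(g_t).$$

(b) Fix the three segment lengths of an opening, with $s\le m$ new steps and $\tau$ old steps. Then
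$$\mathbb E\sum_{\text{openings}}\ \prod_{t\text{ new}}g(v_t)\le\theta\,2^{-2\nu+4s+\tau}\omega(g)^s .$$

*Proof.* (a) Multiplication by $b$ permutes the output sequences modulo $D^\ell$. It therefore suffices to show that the expected number of simple paths with prescribed outputs is at most $3\ell\,2^{-\nu-r\ell}$. If the inputs are prescribed too, the count in Lemma 2 gives at most $\theta4^{-n\ell}2^{\ell-1-\nu}$, because the last state is zero.

For a path from zero to zero, summing (1) cancels the state terms:
$$\sum_t\langle a_t,a_{t+j}\rangle=\sum_t\langle v_t,v_{t+j}\rangle\qquad\text{for all }j.$$
Fix the inputs except on one logical qubit, in $2^{(2n-r-2)\ell}$ ways. The remaining inputs form two polynomials $x,z$ of degree less than $\ell$, and these equations prescribe
$$x(D)z(D^{-1})+x(D^{-1})z(D).$$
This expression is linear in $z$, so the number of solutions is largest when the prescribed value is zero.

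Write a nonzero solution of the homogeneous equation as $u\cdot(x',z')$, where $x',z'$ are coprime with maximum degree $e$. The pair $D^e(x'(D^{-1}),z'(D^{-1}))$ is coprime and proportional to $(x',z')$, so it equals $(x',z')$. There are at most $2^{e+2}$ such palindromic pairs and at most $2^{\ell-e}$ choices of $u$. Hence there are at most $5\ell2^\ell$ solutions in all. Multiplying the three estimates proves (a).

(b) Fix the labels of the new steps. Exactly $s-2$ of these steps produce a state outside the span of the earlier states. By (1), those states have at most $\prod_{t<s-2}2^{\nu-t}$ choices. Each of the other two new steps has at most $2^s$ choices of output state.

An old step has at most two possible inputs, and its output is then determined by linearity. Lemma 1, applied to the new steps, bounds the expected number of openings with the given labels by
$$\theta\,4^{-ns}\,2^{2s-2\nu}\cdot2^{2s}\cdot2^\tau .$$
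Sum over the labels. ∎

## IV. The Free Distance

With independent seeds, a given output sequence of length $N$ would belong to a fundamental path with probability about $2^{-\nu-rN}$. Costello's argument [4] would then give the leading term in (2). A single seed attains the same value.

**Theorem 6.** Suppose $8\le r\le n$. With probability $1-O(1/m)$, every fundamental path of a random seed has weight greater than
$$\frac{2m-4\log m}{\log\bigl(3/(2^{r/n}-1)\bigr)}.\tag{2}$$
In particular, the free distance exceeds (2).

*Proof.* For $0<x\le1$, put $y_x=(2^{xr/n}-1)/3$ and $g_x(v)=y_x^{\operatorname{wt}(v)}$. Then $\omega(g_x)=2^{-(1-x)r}$. Write
$$\|\pi\|=\operatorname{wt}(\pi)\log(1/y_1),\qquad \lambda=\log m.$$

Since $r\le n$, we have $y_1\le1/3$. Concavity of $(1+u)^x$ on $0\le u\le1$ gives $y_x\ge(2^x-1)y_1$. Therefore $g_x(\pi)\ge2^{-\varphi(x)\|\pi\|}$, where $\varphi(x)=1-\log_3(2^x-1)$. Using $r\ge8$,
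$$\varphi(0.3)<2.4,\quad \omega(g_{0.3})\le2^{-5.6},\qquad \varphi(5/8)<1.56,\quad \omega(g_{5/8})\le\tfrac18 .$$

Apply Lemma 2 and Markov's inequality to $g_{0.3}$ and $g_{5/8}$, respectively. With probability $1-O(1/m)$, the following statements hold in both directions of time:

(i) every independent path of length $\ell$ from zero has $\|\pi\|\ge7\ell/3-\lambda$;

(ii) every piece from zero has $\|\pi\|>0.6\nu$.

Indeed, in each direction the failure probabilities are at most $\theta m\cdot m^{-2.4}$ and $\theta\,2^{(0.936-1)\nu}$.

Assume (i) and (ii). Let $\pi$ be fundamental of length $N$, with $\|\pi\|\le\nu-4\lambda$. Let $\ell$ be the length of its first piece. By (ii), this piece overlaps the first piece of the reversal. Thus (i) applies both to the first $\ell$ steps and, in reverse, to the last $N-\ell$ steps. In particular,
$$N\le3\nu/7<m .$$

Suppose $\pi$ has type I, and put $\tau=N-\ell$. Its first $\ell$ steps have norm at most $\nu-3\lambda-7\tau/3$. By Lemma 4 and Lemma 5(a) with $g_1$, the probability that such a path exists is at most
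$$\sum_{\ell<m}\sum_{\tau\ge0}2^\tau\cdot3\ell\,2^{-\nu}\cdot2^{\nu-3\lambda-7\tau/3}=O(1/m).$$

Suppose $\pi$ has type II. Its opening has $s+\tau\le3\nu/7$, and the new steps have total norm at most $\nu$. By Lemma 5(b) with $g_{5/8}$, the probability that such an opening exists is at most
$$\theta m^3\,2^{(-2+3/7+1.56)\nu}\le\theta m^3\,2^{-0.01\nu}.\qquad∎$$

Applying Theorem 3 to the indicator of zero shows that a fraction at least $1/2-o(1)$ of all seeds satisfy (2) and are noncatastrophic.

**Example 1.** For large $m$, almost every $((9,1,0,m))$ seed has free distance above $1.10m$. Almost every $((16,8,0,m))$ seed has free distance above $0.70m$.

## V. Error Exponents

### A. Viterbi Decoding

We describe noise by a distribution $W(\sigma,e)$, where $e$ is a Pauli error and $\sigma$ is known to the receiver. For a Pauli channel, $\sigma$ is constant. For the erasure channel, $\sigma$ marks erasures and $e$ is uniform on an erased qubit. Put $H(W)=H(e\mid\sigma)$.

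We transmit $3m^2$ frames and discard the final memory. All logical qubits are maximally entangled with reference systems. Let $P_e$ be the largest entanglement infidelity of a decoded frame among the middle $m^2$ frames. This convention only serves to remove boundary effects.

For $\rho>0$ we define a number $\Psi(\rho)$ and a distribution $f_\rho$. If $\rho\le1$, put
$$Z_\sigma=\sum_eW(\sigma,e)^{1/(1+\rho)},\qquad \Psi(\rho)=\log\sum_\sigma Z_\sigma^{1+\rho},$$
$$Q(\sigma)=2^{-\Psi(\rho)}Z_\sigma^{1+\rho},\qquad Q(e\mid\sigma)=W(\sigma,e)^{1/(1+\rho)}/Z_\sigma .$$
Let $f_\rho$ be the law of $e+e'$, where $e,e'$ are conditionally independent given $\sigma$ under $Q$. On $[0,1]$ the function $\Psi$ is convex, and direct calculation gives
$$\Psi(0)=0,\quad \Psi'(0)=H(W),\quad \Psi'(\rho)=H(Q),\quad D(Q\|W)=\rho H(Q)-\Psi(\rho).\tag{3}$$
If $\rho>1$, put
$$\beta(v)=\sum_{\sigma,e}\sqrt{W(\sigma,e)W(\sigma,e+v)},\qquad \Psi(\rho)=\rho\log\sum_v\beta(v)^{1/\rho},$$
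and let $f_\rho$ be proportional to $\beta^{1/\rho}$. The two formulas for $\Psi$ agree at $\rho=1$.

The next lemma is Gallager's bound [16] in the present setting.

**Lemma 7.** Suppose that the frames suffer independent, identically distributed noise, and compute $\Psi$ and $f_\rho$ for a whole frame. For any positive numbers $\rho_N$, Viterbi decoding achieves
$$P_e\le\sum_{N\ge1}N\,2^{N\Psi(\rho_N)}\Bigl(\sum_\pi f_{\rho_N}(\pi)\Bigr)^{\rho_N}.\tag{4}$$
The inner sum is over fundamental paths of length $N$ if $N\le m^2$, and over all excursions of length $N$ otherwise.

*Proof.* The receiver replaces the missing memory by maximally mixed qubits, which amounts to a uniform Pauli error on it. The receiver then inverts the encoder and measures the ancillas and ebits. This reveals each input error modulo $\mathcal A$. The Viterbi algorithm selects a most likely error consistent with these syndromes.

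The difference between the true and selected errors is a path. Cut it at its visits to zero. If a middle frame is decoded incorrectly, that frame lies in an excursion $\pi$. This excursion is fundamental unless it reaches an end of the transmission, in which case its length exceeds $m^2$. Removing $\pi$ from the difference preserves the syndromes. Hence, on the interval occupied by $\pi$, its output $v$ satisfies $W(\sigma,e+v)\ge W(\sigma,e)$.

At most $N$ intervals of length $N$ contain the given frame. For one such interval and $\rho\le1$, the probability that some $\pi$ satisfies this inequality is at most
$$\mathbb E_W\Bigl(\sum_\pi\Bigl(\frac{W(\sigma,e+v)}{W(\sigma,e)}\Bigr)^{\frac1{1+\rho}}\Bigr)^\rho=2^{N\Psi(\rho)}\,\mathbb E_Q\Bigl(\sum_\pi Q(e+v\mid\sigma)\Bigr)^\rho .$$
Jensen's inequality gives the term in (4). For $\rho>1$, use the Bhattacharyya bound and $\sum_\pi\beta(\pi)\le\bigl(\sum_\pi\beta(\pi)^{1/\rho}\bigr)^\rho$. ∎

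**Theorem 8.** Let $W$ be a single-qubit Pauli or erasure channel. Suppose that $\gamma>H(W)$ and that $\rho>0$ satisfies
$$\Psi(\rho)=\rho\gamma .\tag{5}$$
There is $n_0=n_0(W,\gamma)$ with the following property. For every fixed frame with $n\ge n_0$ and $r=\gamma n$, and for all large $m$, at least one third of all seeds satisfy
$$P_e\le m^{O(1)}\,2^{-2\rho m}.$$

*Proof.* Here $\Psi$ and $f_\rho$ refer to one qubit. For a frame they become $n\Psi$ and $f_\rho^{\otimes n}$. Put $\rho'=\min(\rho,1)/2$. We first check that
$$\Psi(\rho')<\rho'\gamma,\qquad H(f_\rho)>\gamma .\tag{6}$$
If $\rho\le1$, convexity and (3) give the first inequality and $H(f_\rho)\ge H(Q)=\Psi'(\rho)>\gamma$.

If $\rho>1$, then $\Psi(1)\le\gamma$, which again gives the first inequality. Moreover, $f_\rho=2^{-\gamma}\beta^{1/\rho}$ with $\beta\le1$. The second inequality can fail only if $\beta$ takes values in $\{0,1\}$. In that case, given $\sigma$, the error is uniform on a coset of size $2^\gamma$, contrary to $H(W)<\gamma$.

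Set $g=2^rf_\rho^{\otimes n}$ and $g'=2^rf_{\rho'}^{\otimes n}$, so that $\omega(g)=\omega(g')=1$. By (6), there is $\epsilon\in(0,1)$ with $2^{\epsilon\gamma}\sum_vf_\rho(v)^{1+\epsilon}<1$. Thus $\omega(g^{1+\epsilon})\le2^{-13}$ for large $n$. We restrict attention to the seeds supplied by Theorem 3 for
$$h=2^{-6}\bigl(g+g'+2^{13}g^{1+\epsilon}\bigr).$$

*Long paths.* For $N>\epsilon\nu/24$, take $\rho_N=\rho'$. The corresponding term of (4) is at most
$$N(8\cdot2^\nu)^{\rho'}q^N,\qquad q=2^{6\rho'-n(\rho'\gamma-\Psi(\rho'))}.$$
Choose $n_0$ so large that $q^{\epsilon/24}\le2^{-\rho-1}$. These terms then sum to $O(2^{-\rho\nu})$.

*Short paths.* For $N\le\epsilon\nu/24$, take $\rho_N=\rho$. By (5), the term is $N\bigl(\sum_\pi g(\pi)\bigr)^\rho$. It suffices to prove that, after discarding a fraction $o(1)$ of the seeds,
$$\sum_{\pi\text{ fundamental of length }N}g(\pi)\le m^{O(1)}2^{-\nu}\tag{7}$$
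for all these $N$.

For any interval $J$ of steps,
$$g(\pi)\,g(\pi_J)^\epsilon\,2^{13|J|}\le2^{6N}h(\pi).$$
Thus the paths having an interval with $g(\pi_J)^\epsilon2^{13|J|}\ge2^{6N}$ contribute at most $8\cdot2^{-\nu}$. Every remaining path satisfies
$$g(\pi_J)\le2^{\nu/4}\ \text{ for all }J,\qquad g(\pi_J)\le2^{-|J|}\ \text{ if }|J|\ge N/2 .\tag{8}$$
We divide these paths into three classes.

1. *Type II.* By (8), the old steps of the opening contribute a factor at most $2^{\nu/4}$. What follows the opening is empty or is an excursion ending at zero. If its length is $N'$, Theorem 3 bounds its total contribution by $2^{6N'}$. By Lemma 5(b), this class is dominated by a random variable of expectation at most
$$\theta m^3\,2^{-2\nu+\nu/4+6N}\le\theta m^3\,2^{-3\nu/2}.$$

2. *Type I with $\tau=N-\ell\ge N/2$.* By (8), the last $\tau$ steps contribute at most $2^{-\tau}$. There are at most $2^\tau$ polynomials $b$. Lemma 5(a) gives a dominating variable of expectation at most $3m2^{-\nu}$ for each $\ell$.

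3. *Type I with $\tau<N/2$.* Call the first $\tau$ steps the head and the last $\tau$ steps the tail. By Lemma 2, outside an event of probability $O(m^{-2})$, every independent path from zero in either direction has $g\le m^3$. By Lemma 4, this covers both head and tail. If $g(\text{tail})\le g(\text{head})$, then $g(\text{tail})\le m^3g(\text{head})^\epsilon$. Apply Lemma 5(a) with $g^{1+\epsilon}$ on the head and $g$ on the next $\ell-\tau$ steps. For each $\ell$, the dominating variable has expectation at most
$$2^\tau\cdot m^3\cdot3m\,2^{-\nu}\,2^{-13\tau}\le3m^4\,2^{-\nu}.$$
If $g(\text{tail})>g(\text{head})$, use the reversal.

There are polynomially many choices of lengths. Markov's inequality now proves (7). ∎

### B. A Converse for Arbitrary Encoders

A *general encoder* applies an arbitrary quantum channel in each frame. Its input consists of the $m$ memory qubits and $k$ logical qubits. Its output consists of the new memory and $n$ physical qubits. With *free entanglement*, it may also consume any number of fresh ebit halves in each frame. The decoder is unrestricted.

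**Definition 3.** The *reliability function* is
$$E(R)=\sup_{k/n\ge R}\ \limsup_{m\to\infty}\ -\frac1m\log\inf P_e,$$
where the infimum is over general encoders and decoders.

Put $\gamma=1-R$ without entanglement and $\gamma=2(1-R)$ with free entanglement. These are the values of $r/n$ for rate-$R$ seeds with $c=0$ and $c=n-k$, respectively.

We use two published facts about $L$ uses of a channel $V$ together with $j$ noiseless qubits.

- If $V$ is a dephasing channel, or an erasure channel of erasure probability at most $1/2$, the maximum coherent information is $L(1-H(V))+j$. This follows from additivity for degradable channels [17]; see also [18].
- If $V$ is a Pauli or erasure channel, the maximum quantum mutual information is $L(2-H(V))+2j$ [19].

Both upper bounds also hold for mixed states of the input and its reference.

The following proof uses the passage from convolutional codes to block codes in [1], [2], together with Haroutunian's change of measure [20].

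**Theorem 9.** Let $W$ and $V$ both be Pauli channels or both be erasure channels, with $H(V)>\gamma$. Without entanglement, assume also that $V$ is a dephasing channel or an erasure channel of erasure probability at most $1/2$. Then
$$E(R)\le\frac{2D(V\|W)}{H(V)-\gamma}.\tag{9}$$

*Proof.* We may assume $D(V\|W)<\infty$. Fix the frame and $\epsilon>0$. Among the middle frames, choose a window containing
$$L=\frac{(2+\epsilon)m}{H(V)-\gamma}+O(1)$$
physical qubits. It carries $\kappa\ge RL$ logical qubits, with reference $\mathsf R$. Replace $W$ by $V$ inside this window, and let $\mathsf B$ be its channel output.

Let $\mathsf P$ be an $m$-qubit purification of the incoming memory, and let $\mathsf M$ be the outgoing memory. Everything received before the window can be generated from $\mathsf P$. Everything received afterward can be generated from $\mathsf M$. The decoder can thus be simulated from $\mathsf{PBM}$ and, if present, the receiver's ebit halves $\mathsf E$ for the window.

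Let $\zeta$ be the joint entanglement infidelity of the $\kappa$ logical qubits. The quantum Fano inequality bounds the joint entropy of $\mathsf R$ and the decoded qubits by $1+2\zeta\kappa$. By the triangle inequality for entropy, their coherent information is at least $\kappa-2-4\zeta\kappa$.

Without entanglement, data processing gives
$$\kappa-2-4\zeta\kappa\le L(1-H(V))+2m .$$
With entanglement, $\mathsf R$ is independent of $\mathsf{PE}$, so
$$2\kappa-2-4\zeta\kappa\le I(\mathsf R;\mathsf{BM}\mid\mathsf{PE})\le I(\mathsf{RPE};\mathsf{BM})\le L(2-H(V))+2m .$$
In both cases $4\zeta\kappa\ge\epsilon m-O(1)$. Hence $\zeta$ is bounded below by a positive constant.

The infidelity is an average, over the classical noise patterns in the window, of numbers in $[0,1]$. Except on a set of $V$-probability $o(1)$, the likelihood ratio of $W$ to $V$ is at least $2^{-LD(V\|W)-o(L)}$. The joint infidelity under $W$ is therefore at least $2^{-LD(V\|W)-o(L)}$. It is at most the sum of the $O(m)$ frame infidelities. Letting $\epsilon\to0$ proves (9). ∎

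**Corollary 10.** Let $R\in(0,1)$ be rational, with $\gamma>H(W)$. Suppose that (5) has a solution $\rho\in(0,1]$. Then
$$E(R)=2\rho$$
in each of the following cases:

(a) any Pauli or erasure channel, with free entanglement;

(b) the dephasing channel, without entanglement;

(c) the erasure channel of probability $p$, without entanglement, provided that $p4^\rho\le1-p$.

In each case, time-invariant Clifford seeds with one fixed frame size attain this exponent.

*Proof.* Theorem 8 gives the lower bound. For the upper bound, take $V=Q$ in Theorem 9. By (3) and (5), $H(Q)>\gamma$ and $D(Q\|W)=\rho(H(Q)-\gamma)$. In case (c), $Q$ has erasure probability $p4^\rho/(1-p+p4^\rho)\le1/2$. ∎

For the erasure channel and $\rho\le1$, we have $\Psi(\rho)=\log(1-p+p4^\rho)$. If $p\le1/5$, case (c) therefore covers every rational rate from the cutoff rate $1-\log(1+3p)$ up to the capacity $1-2p$.

## VI. Degenerate Codes at Low Rates

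We now encode each output frame of an outer $((k',k,0,m))$ seed by an inner $[[n,k']]$ stabilizer code. The result is a time-invariant $((n,k,0,m))$ seed with the same memory. Its inner stabilizers are short and do no harm. The idea of using a degenerate inner code to improve on random coding comes from DiVincenzo, Shor and Smolin [21].

### A. Beyond the Costello Value

Let $H_4(\delta)=-\delta\log(\delta/3)-(1-\delta)\log(1-\delta)$.

**Theorem 11.** Let $R\in(0,0.42]$ be rational, and define $\delta\in(0,3/4)$ by $H_4(\delta)=1+R$. For every $\epsilon>0$, there is a frame with $k/n=R$ and $c=0$ that admits, for all large $m$, a noncatastrophic seed of free distance at least $(\delta/R-\epsilon)m$. Moreover,
$$\frac\delta R>\frac{2}{\log\bigl(3/(2^{1-R}-1)\bigr)}.\tag{10}$$

*Proof.* Put $y_c=(2^{1-R}-1)/3$ and $y_\delta=\delta/(3(1-\delta))$. The function $H_4(1-2^{R-1})$ decreases with $R$ and exceeds $1.44$ at $R=0.42$. Hence $\delta<1-2^{R-1}$, or equivalently $y_\delta<y_c$.

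The expression $\log(1+3y)+\delta\log(1/y)$ has its unique minimum $H_4(\delta)$ at $y_\delta$. Evaluating it at $y_c$ gives $2R/\delta<\log(1/y_c)$, which is (10).

Take $k=Rn$ and $k'=k+5$, and define $y$ by $y^{\delta n}=4^{-k'}/3$. As $n$ grows, $y$ tends to $2^{-2R/\delta}>y_c>y_\delta$. For large $n$, therefore,
$$\sum_{\operatorname{wt}(v)\le\delta n}y^{\operatorname{wt}(v)}\le(y/y_\delta)^{\delta n}(1+3y_\delta)^n=y^{\delta n}2^{n+k}.$$

Choose a uniformly random inner Clifford encoder. For a logical Pauli operator $z\in\mathbb F_2^{2k'}$, let $w(z)$ be the least weight of its $2^{n-k'}$ representatives. If $z\neq0$, each representative is uniform among the nonzero vectors. Consequently,
$$\mathbb E\,y^{w(z)}\le y^{\delta n}+2^{n-k'}\cdot2\cdot4^{-n}\cdot y^{\delta n}2^{n+k}\le4^{-k'}.$$
Some inner code thus satisfies $\sum_zy^{w(z)}\le2$.

The outer frame has $r=5$, so Theorem 3 applies to $g(z)=y^{w(z)}$. It supplies an outer seed with no nontrivial zero-weight cycle, and with
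$$\sum_tw(z_t)\ge\frac{2m-3}{\log(1/y)}$$
on every fundamental path. A path of the concatenated code with nonzero logical input projects to a nonzero outer path. This proves both noncatastrophicity and the distance bound for large $n$. ∎

**Example 2.** At rate $0.1$, the leading term in (2) is about $1.12m$. Theorem 11 gives about $2.17m$.

### B. Beyond the Yudkin–Viterbi Exponent

**Theorem 12.** Consider the unassisted erasure channel with $1/3\le p<1/2$. Put
$$\rho_*=\log\frac{1-p}p,\qquad R_*=\frac12-\frac{\log(2(1-p))}{\rho_*}.$$
Then $E(R_*)=2\rho_*$, and time-invariant Clifford seeds approach this exponent as the frame grows. At this rate, the solution of (5) is strictly smaller than $\rho_*$.

*Proof.* Let $V$ have erasure probability $1/2$. Then $D(V\|W)=\rho_*R_*>0$ and $H(V)-\gamma=R_*$. Theorem 9 gives $E(R_*)\le2\rho_*$.

For the lower bound, fix $0<\rho<\rho_*\le1$. Fix an integer $r'$ with $\rho(r'-4)>\log10$. For large even $n$, put $k=\lceil R_*n\rceil$ and $k'=k+r'$.

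Choose uniformly random nested subspaces $S\subset C\subset\mathbb F_2^n$ of dimensions $n/2$ and $n/2+k'$. The inner code is the CSS code with $Z$-stabilizers $S$ and $X$-stabilizers $C^\perp$.

For an erased set $J$, write $C_J$ for the vectors of $C$ supported in $J$, and similarly for other subspaces. After the inner syndrome is corrected, the logical error is uniform on a known subspace of dimension
$$F(J)\le\dim C_J-\dim S_J+\dim(S^\perp)_J .$$

A uniform subspace $X$ of codimension $b$ satisfies
$$\mathbb E|X_J|^2\le1+3\cdot2^{|J|-b}+4^{|J|-b}\le5\cdot4^{(|J|-b)_+}.$$
Also, $\dim S_J\ge(|J|-n/2)_+$ always holds. Hence
$$F(J)\le(|J|-n/2+k')_++\Delta_1+\Delta_2,$$
where $\Delta_1,\Delta_2\ge0$ are the excess dimensions for $C$ and $S^\perp$, and $\mathbb E4^{\Delta_i}\le5$. By the Cauchy–Schwarz inequality, some inner code satisfies
$$\mathbb E_J2^{\rho F(J)}\le5\Bigl(1+2^{-\rho(n/2-k')}(1-p+p2^\rho)^n\Bigr).\tag{11}$$

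The function $\log(1-p+p2^\rho)$ is strictly convex. It agrees with $\rho(1/2-R_*)$ at $0$ and at $\rho_*$. The right side of (11) is therefore at most $10$ for large $n$.

For the noise seen by the outer code,
$$\Psi(\rho)=\log\mathbb E_J2^{\rho F(J)}<\rho(r'-4).$$
Apply Theorem 3 to $g=2^{r'-4}f_\rho$, and use Lemma 7 with $\rho_N=\rho$. The terms with $N\le m^2$ sum to $O(2^{-2\rho m})$, and the others sum to $2^{-\Omega(m^2)}$. Letting $\rho\to\rho_*$ proves the lower bound.

Finally, the convexity above gives $R_*<1/2-p<1-2p$, so $\gamma>H(W)$. For the original channel,
$$\Psi(\rho_*)=\log(1-p+p4^{\rho_*})=\rho_*>\rho_*\gamma .$$
The solution of (5) therefore lies below $\rho_*$. ∎

**Example 3.** For $p=1/3$, we have $R_*\approx0.085$. The Yudkin–Viterbi formula gives an exponent of about $1.50$, whereas $E(R_*)=2$.

## VII. Conclusion

For frames that are not too small, one random Clifford seed attains the quantum forms of the Costello and Yudkin–Viterbi bounds. In the settings of Corollary 10, its error exponent is optimal among all encoders with the same memory. At low rates, degeneracy improves on both formulas.

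Several cases remain open. Theorem 6 does not cover $r<8$ or $r>n$, and we have not proved a matching upper bound for typical seeds. The frame size in Theorem 8 depends on the channel and the rate. For the unassisted depolarizing channel, we prove achievability only. For the unassisted erasure channel, the reliability function is undetermined outside Corollary 10(c) and the rate $R_*$.
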